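# Equivalent Datalog Programs for All Monotone Message-Passing GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of rules that provably reproduces a graph neural network (GNN) explains every prediction that the network makes. Such rules are known to exist for monotone GNNs whose output is determined by a tree unravelling of the input. Many link predictors fall outside this class, because they mark the query vertices, send messages in both directions, or aggregate over the whole graph. We allow all of these features, with arbitrary layer functions and scoring functions. We prove that such a model is equivalent to a finite non-recursive Datalog program with inequalities if and only if adding facts never removes a prediction. For semialgebraic models, which include ReLU networks with rational weights of either sign, we give an algorithm that computes the program whenever it exists. Both results follow from a theorem about graphs: every class closed under subgraphs and invariant under a fixed number of rounds of colour refinement is defined by finitely many forbidden subgraphs. The characterisation fails for models that can evaluate three-variable formulas, and its analogue for rules with negation fails already for message passing.

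## 1 Introduction

A knowledge graph stores unary and binary facts about a set of entities, and link prediction is the task of proposing the binary facts that it lacks. Graph neural networks (GNNs) are a standard tool for this task. R-GCN (Schlichtkrull et al. 2018) computes one vector per entity and passes pairs of vectors to a scoring function. Later models first mark the entities of the query and then send messages along and against the edges (Zhang et al. 2021; Zhu et al. 2021). They may also use a *global readout*, which aggregates over the entire graph (Barceló et al. 2020; Huang et al. 2023).

The predictions of these models are hard to audit. One remedy is an *equivalent program*: a finite set of Datalog rules that derives exactly the model's predictions on every input. Each prediction is then explained by one rule instance. A program never retracts a conclusion when facts are added, so only a model with the same property, a *monotone* model, can have one. The basic questions are whether monotonicity is also sufficient, and whether the program can be computed.

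Tena Cucala et al. (2022; 2023) extract tree-like programs from GNNs with non-negative weights and max or max-sum aggregation. Morris, Tena Cucala, and Cuenca Grau (2025), whose paper is our starting point, add scoring functions. They keep the weights non-negative, and for sum aggregation they also need unbounded activations and a non-negative bilinear scoring function. The strongest existence result we know is due to Wałęga and Cuenca Grau (2026a; 2026b): every monotone *local* node classifier is definable in existential positive graded modal logic, whatever its weights. Their proof unravels the input into a tree and uses a well-quasi-order on trees of bounded height. They exclude non-local architectures and leave graph-level prediction as an open problem.

Unravelling duplicates marked vertices and changes global counts, so this method does not apply to the more general models. There are also reasons to expect a negative answer for them. GNNs with readout recognise linear orders (Hauke and Wałęga 2026), the main ingredient of the classical counterexample to preservation theorems on finite structures (Tait 1959). Moreover, a monotone first-order query need not be equivalent to any finite set of non-recursive rules (Ajtai and Gurevich 1994). Rossman's (2008) positive theorem requires preservation under all homomorphisms, which excludes counting.

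**Our Contribution.** We prove that monotonicity is sufficient for every message-passing link predictor of fixed depth (Theorem 12). The model may use query marks, inverse edges, global readouts, and arbitrary aggregation, combination and scoring functions. If its operations are semialgebraic, an equivalent program can be computed from it (Theorem 13), with no condition on the signs of the weights.

The core of both results is a finiteness theorem for classes of graphs (Theorem 10). It also gives a preservation theorem for injective homomorphisms for graph-level GNNs and for two-variable logic with counting (Corollary 11). Finally, we mark the limits of these results. With readout, non-negative weights no longer suffice to express all monotone models. The characterisation fails with three variables, and the corresponding statement for embeddings is false.

## 2 Background

**Datalog.** We fix a finite signature of unary and binary predicates. A *dataset* $D$ is a finite set of facts, and $\mathrm{con}(D)$ is its set of constants. A *rule* is a constant-free expression $B_1\land\dots\land B_n\to H$, where $H$ is a binary atom and each $B_i$ is an atom or an inequality $x\not\approx y$. A *program* $\mathcal P$ is a finite set of rules. The dataset $T_{\mathcal P}(D)$ consists of the facts $H\nu$, where $H$ is the head of a rule and $\nu$ maps the rule's variables to $\mathrm{con}(D)$ so that its body holds in $D$. Rules are thus applied once, without recursion.

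**Graph Neural Networks.** The *type* $\mathrm{tp}(v)$ of a constant lists the predicates of the facts $U(v)$ and $R(v,v)$ in $D$. For $u\ne v$, the type $\mathrm{tp}(v,u)$ is the pair of sets $\{R\mid R(v,u)\in D\}$ and $\{R\mid R(u,v)\in D\}$.

**Definition 1.** A *link predictor* $\mathcal M$ with $L\ge1$ layers evaluates a candidate fact $R(a,b)$, where $a,b\in\mathrm{con}(D)$, by computing real vectors

$$\mathbf h_0(v)=\mathrm{init}_R\big(\mathrm{tp}(v),[v=a],[v=b]\big),$$

$$\mathbf h_\ell(v)=\mathrm{upd}_\ell\Big(\mathbf h_{\ell-1}(v),\ \{\!\!\{(\mathrm{tp}(v,u),\mathbf h_{\ell-1}(u))\mid u\in\mathrm{con}(D),\ u\neq v\}\!\!\}\Big).$$

We have $R(a,b)\in T_{\mathcal M}(D)$ if and only if $f(R,\mathbf h_L(a),\mathbf h_L(b))\ge t_f$. The functions $\mathrm{init}_R$ and $\mathrm{upd}_\ell$, the scoring function $f$, and the threshold $t_f$ are arbitrary.

The multiset ranges over all other constants, so a layer can aggregate over successors, predecessors, or the whole dataset. The definition includes the models of Morris, Tena Cucala, and Cuenca Grau (2025), R-GCN with any scoring function, NBFNet (Zhu et al. 2021), and conditional message passing with readout (Huang et al. 2023).

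**Definition 2.** A link predictor is *semialgebraic* if its initial vectors and threshold are rational and each layer has the form $\mathrm{upd}(\mathbf h,S)=g(\mathbf h,z_1,\dots,z_p)$. Here $z_j$ is the sum, the mean, or the max-$k$-sum (the sum of the $k$ largest elements) of the numbers $\mu_j(\mathbf h,\tau,\mathbf h')$, taken over the pairs $(\tau,\mathbf h')\in S$ with $\tau$ in a specified set. Empty aggregates are $0$. The functions $g$, $\mu_j$ and $f$ are given by parameter-free first-order formulas over $(\mathbb R,+,\times,<)$.

This covers rational weights, ReLU, layer normalisation, and scoring functions such as DistMult, RESCAL, ComplEx and TransE.

**Soundness and Completeness.** A program $\mathcal P$ is *sound* for $\mathcal M$ if $T_{\mathcal P}(D)\subseteq T_{\mathcal M}(D)$ always holds, *complete* if the reverse inclusion always holds, and *equivalent* if both do. We call $\mathcal M$ *monotone* if $D\subseteq D'$ implies $T_{\mathcal M}(D)\subseteq T_{\mathcal M}(D')$. This is a condition on predictions only. Hidden vectors and scores may decrease.

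**Graphs.** Graphs are simple and undirected. Each vertex has a colour, and each ordered pair of adjacent vertices has a colour $\kappa(v,u)$, which determines $\kappa(u,v)$. Colours come from fixed finite sets. A *subgraph* is obtained by deleting vertices and edges. We view a relational structure as a graph by using types as colours and joining two distinct elements whenever they share a fact.

*Colour refinement* starts from the vertex colour $\chi_0(v)$ and sets

$$\chi_{r+1}(v)=\big(\chi_r(v),\{\!\!\{(\kappa(v,u),\chi_r(u))\mid u\text{ adjacent to }v\}\!\!\}\big).$$

We write $G\equiv_L H$ if the finite graphs $G$ and $H$ have the same multiset of $\chi_L$-values. We use $\mathbb N=\{1,2,\dots\}$.

## 3 Forbidden Subgraphs

In this section, we fix $L\geq 1$ and a class $\mathcal K$ of finite graphs that is closed under subgraphs and under $\equiv_L$. Later, $\mathcal K$ will be the class of inputs on which a monotone model does not predict a given fact. We show that the minimal graphs outside $\mathcal K$ have bounded size. The idea is to single out a few vertices and rewire the rest of the graph into a forest of bounded height, without changing $\chi_L$.

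**Templates.** Forests are rooted, and their nodes are coloured from a finite set. Roots count as siblings of each other, and a *subforest* must contain the parent of each of its non-root nodes. A *labelled forest* is countable, has height at most $L+1$, and gives each node a label in $\mathbb N\cup\{\infty\}$.

**Definition 3.** A *template* $W$ is a finite forest in which each node is either *single* or *multiple*, and some leaves are *pins*, each with a label in $\mathbb N$. For $n\in\mathbb N\cup\{\omega\}$, the *expansion* $W^n$ is obtained by recursively replacing the subtree at each multiple node by $n$ copies. Thus $W^1\subseteq W^2\subseteq\cdots$, with union $W^\omega$.

A labelled forest $T$ *fits* $W$ if there is a partial map $\rho$ from $T$ to $W$ such that:

1. $\rho$ is defined exactly on the roots and on the children of nodes sent to non-pins, and it preserves roots, parents and colours;
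2. no two siblings are sent to the same single node;
3. if $\rho(t)$ is a pin, then $t$ has the same label; otherwise, the label of $t$ exceeds the labels of all pins below $\rho(t)$.

We say that $T$ *realises* $W^n$, for $n\in\mathbb N$, if $W^n$ is isomorphic to a subforest of $T$ so that pins go to nodes with the same label and all other nodes go to nodes with labels greater than $n$.

Subforests of a forest that fits $W$ also fit $W$. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 4.** *From $W$ one can compute a number $s(W)$ such that every labelled forest that does not fit $W$ has a subforest with at most $s(W)$ nodes that does not fit $W$.*

**Lemma 5.** *Let $(T_i)_{i\in I}$ be finite labelled forests and let $\mathcal U$ be an ultrafilter on $I$. There is a template $W$ such that (a) $\mathcal U$-almost every $T_i$ fits $W$, and (b) for each $n\in\mathbb N$, $\mathcal U$-almost every $T_i$ realises $W^n$.*

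Lemma 5 plays the role of a sunflower lemma (Erdős and Rado 1960) for trees, with the pins as the kernel. The order condition in item 3 will make our main construction terminate.

**Attaching Templates to Graphs.** For $N\geq0$, an *$N$-cored* graph has distinguished vertices $1,\dots,N$, called its *core*. Each core vertex is its own label, and all other vertices have label $\infty$. A *cored subgraph* is one that contains every core vertex.

The *unravelling* $\mathrm{Unr}(X,v)$ is the tree of walks in $X$ that start at $v$, have length at most $L$, and never immediately reverse an edge. A walk has the label of its last vertex. Its colour consists of the colours of its last vertex and, if there is one, its last edge.

**Definition 6.** An *$N$-template* is a template $W$, coloured in this way, in which all pin labels are at most $N$, no root is a pin, and no two sibling pins of $W^2$ have the same label. For an $N$-cored graph $F$, the graph $F\oplus W^n$ is obtained by adding a disjoint copy of $W^n$ to $F$ and identifying each pin with the core vertex that its label names. Core vertices keep their colours.

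An *expansion test* takes a finite $F$ and an $N$-template $W$, and asks whether $F\oplus W^n\in\mathcal K$ for all $n\in\mathbb N$. We call $F$ *$W$-safe* if this holds and, in addition, $\mathrm{Unr}(F\oplus W^n,v)$ fits $W$ for all $n\in\mathbb N$ and all non-core vertices $v$.

With the empty template, an expansion test is a membership test for $\mathcal K$. Call a finite cored graph *shallow* if deleting its core leaves a forest that can be rooted to have height at most $L+1$.

**Lemma 7.** *For each $N$ there is a number $m_0(N)$, computable using expansion tests, such that a shallow $N$-cored graph is in $\mathcal K$ whenever all its subgraphs with at most $m_0(N)$ vertices are.*

The existence of $m_0(N)$ is a coloured version of a theorem of Ding (1992). Computing it from tests on infinite families follows an idea of Valk and Jantzen (1985). Appendix A.3 proves both parts.

**Finite Obstructions.** Two propositions reduce arbitrary graphs to shallow ones.

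**Proposition 8.** *Let $\Omega$ be a graph with vertex set $\mathbb N$ whose finite subgraphs are all in $\mathcal K$. There are a number $N$ and an $N$-template $W$, with all roots multiple, such that every finite cored subgraph of $\Omega$, with core $1,\dots,N$, is $W$-safe.*

The proof, in Appendix A.4, applies Lemma 5 to the unravellings of $\Omega$. It then completes partial matchings to perfect ones, as in Stallings' (1983) construction of finite covers.

**Proposition 9.** *Let $W$ be an $N$-template with all roots multiple. There is a number $m(N,W)$, computable using expansion tests, such that a finite $N$-cored graph $G$ is in $\mathcal K$ whenever all its cored subgraphs with at most $m(N,W)$ vertices are $W$-safe.*

*Proof sketch.* For each edge $ab$ outside the core, we attach a tree containing an edge $a'b'$ whose ends have the same $\chi_{L-1}$-values as $a$ and $b$. We then replace $ab$ and $a'b'$ by $ab'$ and $a'b$. Such switches are familiar from locality arguments for graphs of bounded degree (Fagin, Stockmeyer, and Vardi 1995). They preserve $\chi_L$, and performing all of them leaves a shallow graph, to which Lemma 7 applies.

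The difficulty is that the imitation must be exact, since a GNN can compare arbitrarily large counts. Attached trees give new neighbours to core vertices. Any tree node that imitates a core vertex must then imitate those neighbours as well, which gives the core still more neighbours. We show that this process stops after a number of stages that depends only on $N$ and $L$. The full proof is in Appendix A.5.

**Theorem 10.** *Let $\mathcal K$ be a class of finite graphs closed under subgraphs and under $\equiv_L$. There is a number $n_0$ such that every finite graph outside $\mathcal K$ has a subgraph outside $\mathcal K$ with at most $n_0$ vertices. Such a number can be computed from $L$ and the colour sets using expansion tests.*

*Proof.* For each $N$ and each $N$-template $W$ with all roots multiple, let $\varphi_{N,W}$ state that there are $N$ distinct vertices such that, with these as the core, every cored subgraph with at most $m(N,W)$ vertices is $W$-safe. There are finitely many such subgraphs up to isomorphism, so this is a first-order sentence.

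The sentence is computable using expansion tests. The first condition of safety is a test. The second need only be checked for $n=s(W)$: by Lemma 4, a failure is witnessed on at most $s(W)$ vertices, and permuting copies moves these into $F\oplus W^{s(W)}$.

Let $\Theta$ be the theory consisting of:

- the axioms of coloured graphs;
- for each $n$, "there are at least $n$ vertices";
- for each finite $B\notin\mathcal K$, "no subgraph is isomorphic to $B$";
- all sentences $\neg\varphi_{N,W}$.

By Proposition 8, $\Theta$ has no countable model. By the Löwenheim–Skolem and compactness theorems, some finite $\Theta_0\subseteq\Theta$ is unsatisfiable. Let $n_0$ bound all numbers $n$ and the sizes of all graphs $B$ that occur in $\Theta_0$.

Let $G\notin\mathcal K$ be a finite graph with more than $n_0$ vertices. By Proposition 9, $G$ satisfies every $\neg\varphi_{N,W}$. Since $G$ violates $\Theta_0$, it contains some $B\notin\mathcal K$ with at most $n_0$ vertices.

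Finally, $\Theta$ can be enumerated using expansion tests. By the completeness theorem, a search through formal proofs finds a suitable $\Theta_0$. ∎

For uncoloured graphs and $L=1$, the relation $\equiv_L$ is equality of degree sequences. In that case the existence of $n_0$ also follows from the proof of Rao's conjecture (Chudnovsky and Seymour 2014), which even covers induced subgraphs. Proposition 17 shows that the induced version is false in general.

**Corollary 11.** *A property of finite structures with unary and binary relations that is invariant under $\equiv_L$ and preserved under injective homomorphisms is definable by a finite union of conjunctive queries with inequalities.*

*Proof.* Apply Theorem 10 to the structures without the property. For each structure that has the property and at most $n_0$ elements, take the conjunction of its facts, with all variables pairwise distinct. ∎

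The invariance holds for graph-level GNN classifiers with $L$ layers and arbitrary readouts, by the induction in Appendix A.6. It also holds, for a suitable $L$, for every sentence of two-variable logic with counting (Immerman and Lander 1990).

## 4 Equivalent Programs

In this section, we turn forbidden subgraphs into rules. For $\alpha\in T_{\mathcal M}(D)$, let $r_{D,\alpha}$ be the rule with body $D$ and head $\alpha$, in which distinct constants are replaced by distinct variables and all inequalities between these variables are added. Let $\mathcal P_n(\mathcal M)$ contain, up to renaming, the rules $r_{D,\alpha}$ for all $D$ with at most $n$ constants and all $\alpha\in T_{\mathcal M}(D)$. This is a finite program.

**Theorem 12.** *A link predictor $\mathcal M$ has an equivalent program if and only if it is monotone. In that case, $\mathcal P_n(\mathcal M)$ is equivalent to $\mathcal M$ for all sufficiently large $n$.*

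The proof is in Appendix A.6. Recursive Datalog with inequalities is also monotone, so recursion and auxiliary predicates would not let us express any further link predictors. If $\mathcal M$ is preserved under all homomorphisms, the rules remain sound when their inequalities are deleted, and we obtain an equivalent program without inequalities.

Testing $\mathcal M$ on small datasets cannot tell us when $n$ is large enough. Expansion tests supply the missing information, and for semialgebraic models they reduce to the theory of the real field.

**Theorem 13.** *There is an algorithm that, given a monotone semialgebraic link predictor, outputs an equivalent program.*

The proof is in Appendix A.7. In particular, for max-sum GNNs with non-negative rational weights and semialgebraic monotone activations, any semialgebraic monotonically increasing scoring function can be used. Bilinearity and unboundedness are not needed.

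**Corollary 14.** *Containment and equivalence of monotone semialgebraic link predictors are decidable.*

*Proof.* Compute $n$ such that $\mathcal P_n(\mathcal M)$ is equivalent to $\mathcal M$. Since $\mathcal M'$ is monotone, $T_{\mathcal M}(D)\subseteq T_{\mathcal M'}(D)$ holds for all $D$ if it holds for those with at most $n$ constants. ∎

Monotonicity has to be assumed in these results, because it cannot be decided. Benedikt, Lu, and Tan (2024, Theorem 6.10) show that it is undecidable whether a local ReLU GNN with rational weights and messages in both directions accepts some vertex of some graph. Given such a GNN, add two unary predicates that it ignores: one to represent isolated vertices, and one called $Z$. Predict $R(a,b)$ when the GNN accepts $a$ and $Z(a)$ is absent. This predictor is monotone exactly when the GNN accepts nothing.

## 5 Limits of Rule Extraction

In this section, we give three examples that delimit the results. They are verified in Appendix A.8.

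**Non-Negative Weights.** Every monotone local node classifier is equivalent to one with non-negative weights (Wałęga and Cuenca Grau 2026b). This is false in our setting, so Theorem 12 cannot be obtained by first removing negative weights.

Call a predictor *sign-restricted* if its initial vectors are non-negative, its scoring function is non-decreasing in both vectors, and each layer has the following form. It applies a non-negative, non-decreasing activation to a bias plus a linear map with non-negative entries. The inputs of this map are the vertex's own vector and coordinatewise sums or max-$k$-sums over its successors, its predecessors, or all vertices.

**Proposition 15.** *Some monotone semialgebraic link predictor is not equivalent to any sign-restricted one.*

**Higher-Order Models.** A model that keeps vectors on pairs of vertices and aggregates over a third vertex can evaluate three-variable formulas, one quantifier at a time. Theorem 12 fails for such models. The failure for first-order logic is due to Ajtai and Gurevich (1994), and we include a short example to show that three variables suffice.

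**Proposition 16.** *Some monotone dataset transformation is definable in first-order logic with three variables but has no equivalent program.*

**Negated Atoms.** Say that $D'$ is an *extension* of $D$ if $D$ consists of the facts of $D'$ whose constants all lie in $\mathrm{con}(D)$. Rules with negated body atoms preserve their conclusions under extensions. For local node classifiers, preservation under extensions (equivalently, embeddings) yields a finite existential definition (Wałęga and Cuenca Grau 2026b). Combining Tait's (1959) example with the recognition of linear orders by Hauke and Wałęga (2026) shows that readout breaks this result.

**Proposition 17.** *Some semialgebraic link predictor is preserved under extensions but is not equivalent to any finite set of rules, even if negated body atoms are allowed.*

## 6 Conclusion

We have shown that a message-passing link predictor has an equivalent Datalog program exactly when it is monotone, and that the program is computable for semialgebraic models. Any way of guaranteeing monotone predictions therefore guarantees a finite and exact explanation by rules, also in the presence of query marks, inverse edges and readouts.

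Our algorithm relies on proof search. We give no bound on its running time and do not propose it as a practical extraction method. Future work could look for size bounds for specific architectures, for trainable architectures that express all monotone predictors, and for an extension to predicates of higher arity.

## A Full Proofs

### A.1 Lemma 4

Let $W$ have $w$ nodes. The *profile* of a node $t$ of a labelled forest is the set of nodes $x$ of $W$ such that the subtree at $t$ fits the subtree at $x$. There are at most $2^w$ profiles.

Consider assignments of a set of siblings to a set of siblings of $W$, in which each node goes to a member of its profile and each single node is used at most once. If $w+1$ siblings share a profile, one of them goes to a multiple node, and any further siblings with that profile can go there too. Hence keeping only $w+1$ siblings of each profile, when there are more, does not affect whether an assignment exists.

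Prune all sets of siblings in this way, from the deepest level up to the roots. This changes neither the profiles of the remaining nodes nor whether the forest fits $W$. The result has at most $s(W)=(1+(w+1)2^w)^{L+2}$ nodes. ∎

### A.2 Lemma 5

We use induction on the number of levels, for all index sets and ultrafilters at once. Forests with no levels are empty, and the empty template works. Assume the lemma for forests with at most $d$ levels.

**Trees.** Suppose first that each $T_i$ is a tree with at most $d+1$ levels. We construct a template with exactly one root, which is single. Almost all roots of the $T_i$ have the same colour, and we give our root that colour.

If almost all roots have the same label $c\in\mathbb N$, take one pin labelled $c$. Otherwise, for each $n$, almost all roots have a label greater than $n$. Apply the induction hypothesis to the forests below the roots, and place a non-pin root above the resulting template. Almost all root labels exceed its finitely many pin labels. In both cases, (a) and (b) follow.

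**Forests.** Now let each $T_i$ be a forest with at most $d+1$ levels. Let $J$ be the set of pairs $(i,C)$ where $C$ is a component of $T_i$. Call $A\subseteq J$ *thin* if there is a number $k$ such that, for almost every $i$, at most $k$ pairs of $A$ have first entry $i$. Finite unions of thin sets are thin. If $A$ is not thin then, for each $k$, almost every $i$ occurs in more than $k$ of its pairs.

Call a template $V$ with one single root *abundant* if, for every $n$, the set of pairs $(i,C)$ such that $C$ realises $V^n$ is not thin. We claim that there are finitely many abundant templates $V_1,\dots,V_p$ such that the set $A$ of pairs whose component fits none of them is thin.

Suppose otherwise. Then the complements of thin sets, together with the sets $\{(i,C)\mid C\text{ does not fit }V\}$ for abundant $V$, have the finite intersection property. Extend them to an ultrafilter $\mathcal V$ on $J$, and apply the tree case to obtain a template $V$. No member of $\mathcal V$ is thin, so $V$ is abundant by (b). By (a), $\mathcal V$-almost every component fits $V$. This contradicts the choice of $\mathcal V$ and proves the claim.

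Since $A$ is thin, there is a number $k$ such that almost every $T_i$ has exactly $k$ components in $A$. List them as $C_{i,1},\dots,C_{i,k}$. For each $j\le k$, the tree case applied to the family $(C_{i,j})_i$ gives a template $V'_j$.

Let $W$ be the disjoint union of $V'_1,\dots,V'_k$, whose roots stay single, and $V_1,\dots,V_p$, whose roots are made multiple. For almost every $i$, each $C_{i,j}$ fits $V'_j$ and every other component fits one of $V_1,\dots,V_p$. This gives (a).

For (b), fix $n$. For almost every $i$, each $C_{i,j}$ realises $(V'_j)^n$, and each of $V_1^n,\dots,V_p^n$ is realised by more than $k+pn$ components of $T_i$. We can therefore choose distinct components for all roots of $W^n$. ∎

### A.3 Lemma 7

There are finitely many graphs on the core, so we may treat one such graph $C$ at a time and take the largest bound. Encode a shallow graph that induces $C$ on its core as a labelled forest. All labels are $\infty$, and the colour of a node records its vertex colour, the edge to its parent, and its edges to the core. Let $\mathcal D$ be the set of forests, up to isomorphism, that encode members of $\mathcal K$. It is closed under subforests.

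Call a template $V$ without pins *good* if $V^n\in\mathcal D$ for all $n\in\mathbb N$. This is an expansion test, once the recorded edges to the core are written as single pins. A finite forest that fits a good $V$ is a subforest of some $V^n$, so it lies in $\mathcal D$.

There are finitely many good templates such that each member of $\mathcal D$ fits one of them. Otherwise, some ultrafilter on $\mathcal D$ contains, for every good $V$, the set of forests that do not fit $V$. Apply Lemma 5. By (b), the resulting template has no pins and is good, which contradicts (a).

Now search for good templates $V_1,\dots,V_p$ such that every member of $\mathcal D$ with at most $s=\sum_j s(V_j)$ nodes fits one of them. Each candidate list is checked with finitely many tests, and the search succeeds by the previous paragraph.

A forest $T\notin\mathcal D$ fits no $V_j$. The union of the $p$ subforests supplied by Lemma 4 has at most $s$ nodes and fits no $V_j$, so it is not in $\mathcal D$. Hence the bound $N+s$ works for $C$. ∎

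### A.4 Proposition 8

**Choice of Template.** Label each vertex of $\Omega$ by itself. Let $\Omega_i$ be the subgraph induced on $\{1,\dots,i\}$, and let $T_i$ be the disjoint union of the trees $\mathrm{Unr}(\Omega_i,v)$ for $v\le i$. Apply Lemma 5, with a non-principal ultrafilter on $\mathbb N$, to obtain $W_0$. Since $T_i$ is a subforest of $T_{i+1}$, every $T_i$ fits $W_0$. Siblings in $T_i$ have distinct labels and $W_0^2$ is realised, so sibling pins of $W_0^2$ have distinct labels.

Let $N$ be the largest pin label in $W_0$, or $0$ if there are no pins. Obtain the $N$-template $W$ by deleting the roots that are pins and making all other roots multiple. Replacing labels greater than $N$ by $\infty$ does not affect a fit. Therefore:

**(i)** For every finite cored subgraph $Z$ of $\Omega$ and every non-core vertex $v$ of $Z$, the tree $\mathrm{Unr}(Z,v)$ fits $W$.

Each component of $W^n$ is a subforest of $W_0^k$ for all $k\ge n$, and $W_0^k$ is realised by some $T_i$. Sending each walk to its last vertex gives:

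**(ii)** For all $n$ and $k$, there is a map $\psi:W^n\to\Omega$ that preserves edges and colours, is injective on the neighbours of each node, sends each pin to its label, and sends all non-pins to vertices greater than $k$.

Injectivity on neighbours holds because the walks never immediately reverse an edge.

**Safety.** Fix a finite cored subgraph $F$ of $\Omega$ and a number $n$. Let $t_1,\dots,t_q$ be the non-pins of $W^n$. By (ii), we can choose infinitely many maps $\psi$ whose images of the non-pins are pairwise disjoint and avoid $F$. Among them are $q$ maps $\psi_1,\dots,\psi_q$ that identify exactly the same pairs of nodes. Let $Z$ be the union of $F$ and the images of the vertices and edges of $W^n$ under these maps. It is a finite subgraph of $\Omega$, so $Z\in\mathcal K$.

The *fibre* of a non-pin $t$ is the $q$-element set $\{\psi_1(t),\dots,\psi_q(t)\}$. Any two fibres are equal or disjoint. In $Z$, no edge lies within a fibre, and two fibres are either non-adjacent or joined by a perfect matching of one colour. A core vertex is adjacent either to none of a fibre or, in one colour, to all of it.

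Place $t_j$ at the vertex $\psi_j(t_j)$, for each $j$. These vertices are distinct. By injectivity on neighbours, the edges of $W^n$ between nodes placed in two given fibres form a partial matching. For each adjacent pair of fibres, extend this partial matching to a perfect matching of the same colour, and use it in place of the matching in $Z$. The resulting graph $Z'$ contains $F\oplus W^n$.

Partition the vertices into fibres and singletons of $F$. The number of neighbours that a vertex has in a given part, by edges of a given colour, depends only on its own part and is the same in $Z$ and $Z'$. By induction on depth, these numbers determine all refinement colours and all unravellings. Thus $Z'\equiv_L Z$, which gives $F\oplus W^n\in\mathcal K$. Also, for non-core $v$, the tree $\mathrm{Unr}(F\oplus W^n,v)$ is a subforest of $\mathrm{Unr}(Z',v)\cong\mathrm{Unr}(Z,v)$, so it fits $W$ by (i). ∎

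### A.5 Proposition 9

Set

$$\gamma=(N+1)^{L+1}+1,\qquad m(N,W)=N+s(W)+2(N+1)(L+1)^{\gamma}\,m_0(N).$$

Let $G$ satisfy the hypothesis, and let $Y=G\oplus W^\omega$.

**Setup of Construction.** For each non-core vertex $a$ of $G$, the tree $\mathrm{Unr}(Y,a)$ fits $W$. Otherwise, Lemma 4 gives a subtree with at most $s(W)$ nodes that does not fit. Its walks lie in $F\oplus W^n$ for some $n$ and some cored subgraph $F$ of $G$ with at most $N+s(W)$ vertices. This contradicts the safety of $F$.

Call an edge of $G$ *free* if neither end is in the core. For each free edge $e$, name its ends $a_e$ and $b_e$, choose a fit of $\mathrm{Unr}(Y,a_e)$ in $W$, and let $P_e$ be its domain. We call a node of $P_e$ a pin if the fit sends it to a pin. Each $P_e$ is countable, and multiple nodes have infinitely many copies in $W^\omega$. The fits therefore lift to embeddings of the trees $P_e$ into $W^\omega$. Since all roots are multiple, we can use a different component of $W^\omega$ for each $e$.

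Identify each $P_e$ with its image. A node $t\in P_e$ now has two roles.

- It is a walk in $Y$. We write $\pi(t)$ for the last vertex of this walk.
- It is a node of an attached tree. A non-pin is a vertex of $Y$, and a pin stands for the core vertex $\pi(t)$.

The vertex that $t$ stands for has the colour of $\pi(t)$, and the edge from its parent has the colour of the last edge of its walk. Item 3 of Definition 3 gives:

> **(∗)** If $t\in P_e$ is not a pin and $\pi(t)$ is a core vertex $c$, then every pin of $P_e$ below $t$ has a label smaller than $c$.

For a cored subgraph $F$ of $G$, we define finite subgraphs $X_0\subseteq X_1\subseteq\cdots$ of $Y$. Let $X_0=F$. To obtain $X_{k+1}$, add to $F$ every node $t\in P_e$ such that $e$ is a free edge of $F$ and the walk $t$ lies in $X_k$. Each added non-root comes with the edge from its parent, and a pin contributes only that edge. A node is *born at stage $k$* if it is first added in $X_k$. Roots are born at stage $1$, and no node is born before its parent.

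**Termination.** We show that no node is born after stage $\gamma$.

For a node $t$ that is born at some stage, let $\beta(t)$ be the largest label of a pin at or below $t$ that is born at some stage. Set $\beta(t)=0$ if there is no such pin. Write $t^{(0)}=t,t^{(1)},t^{(2)},\dots$ for the successive ancestors of $t$, and define

$$\vec\beta(t)=\big(\beta(t^{(0)}),\beta(t^{(1)}),\dots\big)\in\{0,\dots,N\}^{L+1},$$

padding with zeros. Call a non-root *fresh* if it is born later than its parent. If some node is born at a stage $k\ge2$, then the highest node at or above it that is born at stage $k$ is fresh.

*Claim. If a fresh node $t$ is born at stage $k+1\ge3$, then some fresh node $u$ born at stage $k$ satisfies $\vec\beta(t)<\vec\beta(u)$ lexicographically.*

The walk $t$ lies in $X_k$ but not in $X_{k-1}$, whereas the walk $t^{(1)}$ lies in $X_{k-1}$. So the last edge of $t$ leaves the vertex $x=\pi(t^{(1)})$ of $X_{k-1}$, and it is the edge between some node $u'$ born at stage $k$ and the parent of $u'$.

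*Case 1: $x$ is a core vertex.* Then $u'$ is a pin with label $x$. Let $u$ be the fresh node born at stage $k$ at or above $u'$. Applying (∗) to $t^{(1)}$ gives $\beta(t)<x\le\beta(u)$, as required.

*Case 2: $x$ is not a core vertex.* Since $x$ lies in $X_{k-1}$, it is the parent of $u'$. Hence $u=u'$ is fresh, and the walk $t$ ends by descending from $u^{(1)}$ to $u$.

The walk starts in $F$, and attached trees meet $F$ only in the core. So the walk $t^{(1)}$ visits a core vertex. Consider its last such visit, say to $c$. From there, the walk $t$ follows a path in the tree that contains $u$. This path starts at a born pin labelled $c$, climbs to $u^{(j)}$ for some $j\ge1$, and descends to $u$. Thus $\beta(u^{(j)})\ge c$. The prefix of $t$ that ends with this visit to $c$ is a proper ancestor of $t^{(j)}$, so (∗) gives

$$\beta(t^{(j)})<c\le\beta(u^{(j)}).$$

It remains to show that $\beta(t^{(i)})\le\beta(u^{(i)})$ for $0\le i<j$. The walk $t^{(i)}$ ends by descending to $u^{(i)}$. Let $q$ be a born pin at or below $t^{(i)}$. Its walk extends $t^{(i)}$, lies in $\bigcup_r X_r$, and ends in the core. It cannot reverse an edge, so from $u^{(i)}$ it descends until it reaches a born pin $p$ at or below $u^{(i)}$. If the walk ends there, then $q$ and $p$ have the same label. If it continues, then $q$ has a smaller label by (∗). In both cases the label of $q$ is at most $\beta(u^{(i)})$. This proves the claim.

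A birth at stage $k\ge2$ therefore gives fresh nodes at stages $k,k-1,\dots,2$ with distinct vectors. Hence $k-1\le(N+1)^{L+1}$, that is, $k\le\gamma$.

Write $X(F)=X_\gamma$. This graph is finite. For each free edge $e$ of $F$, it contains a node of $P_e$ exactly when it contains the walk of that node.

**Switching.** In $X(F)$, every added node $t$ satisfies

$$\chi_r(t)=\chi_r(\pi(t))\quad\text{whenever }\mathrm{depth}(t)+r\le L.$$

This is immediate for pins and for $r=0$. For the induction step, let $t$ be a non-pin with $\mathrm{depth}(t)+r+1\le L$. Its neighbours in $X(F)$ are its parent, if it has one, and its added children. By the last property of $X(F)$, the map $\pi$ is a bijection from these to the neighbours of $\pi(t)$ in $X(F)$, and it preserves edge colours. The induction hypothesis applies to $t$ and to all these nodes, so the equality holds for $r+1$.

For a free edge $e$ of $F$, let $a'_e$ be the root of $P_e$, and let $b'_e$ be its child given by the walk from $a_e$ to $b_e$. Neither is a pin. Obtain $X^\sharp(F)$ from $X(F)$ by replacing, for every such $e$, the edges $a_eb_e$ and $a'_eb'_e$ by the edges $a_eb'_e$ and $a'_eb_e$, both coloured $\kappa(a_e,b_e)$.

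Each replacement gives a vertex a new neighbour with the same edge colour as the old one and the same values $\chi_0,\dots,\chi_{L-1}$ in $X(F)$. By induction on $r\le L$, no value $\chi_r$ changes. Hence

$$X^\sharp(F)\equiv_L X(F).$$

Moreover, $X^\sharp(F)$ is shallow. No free edge remains, and each attached tree is split into two parts, each hanging from one non-core vertex of $F$.

If $F$ is $W$-safe, then $X(F)\in\mathcal K$, since it is a subgraph of some $F\oplus W^n$. In that case $X^\sharp(F)\in\mathcal K$ as well.

**Conclusion.** A *support* of a node $t\in P_e$ added in $X(G)$ is a set of edges of $G$, including $e$, such that $t$ is added in $X(F)$ whenever $F$ contains these edges. A node born at stage $k$ has a support of size at most $(L+1)^k$. Indeed, its walk has at most $L$ edges. Each of them either belongs to $G$ or comes with a node born earlier, and $1+L(L+1)^{k-1}\le(L+1)^k$.

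Let $B$ be a subgraph of $X^\sharp(G)$ with at most $m_0(N)$ vertices. Choose such supports for the attached vertices of $B$ and for their added pin children, of which each has at most $N$. Let $F$ be the subgraph of $G$ induced on the core, the vertices of $B$ that lie in $G$, and the ends of the edges in these supports. Then $F$ has at most $m(N,W)$ vertices, so it is $W$-safe.

We have $B\subseteq X^\sharp(F)$. All vertices of $B$ are present. An edge of $B$ that belongs to $G$ is not free, and is present because $F$ is induced. An unswitched tree edge is present because its lower node is added in $X(F)$. An edge $a_eb'_e$ or $a'_eb_e$ is present because $e$ belongs to the support of its attached end. Hence $B\in\mathcal K$.

Lemma 7 now gives $X^\sharp(G)\in\mathcal K$. So $X(G)\in\mathcal K$, and its subgraph $G$ is in $\mathcal K$. ∎

### A.6 Theorem 12

Every program is monotone, which proves one direction. For the other, let $\mathcal M$ be monotone.

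**Soundness.** Suppose that $\nu$ satisfies the body of $r_{D,\alpha}$ in $D'$. Then $\nu$ maps $D$ isomorphically onto a subset of $D'$. Link predictors are invariant under renaming constants, so the image of $\alpha$ is predicted on this subset. By monotonicity, it is predicted on $D'$. Thus every $\mathcal P_n(\mathcal M)$ is sound.

**Completeness.** Fix a binary predicate $R$. Consider graphs whose vertex colours consist of a type and two Boolean marks, and whose edge colours are non-empty types. Each such graph $G$ describes a dataset $D(G)$. Call a vertex *active* if it lies in $\mathrm{con}(D(G))$. This is determined by its value $\chi_1$.

Say that $G$ is *accepted* if either some mark occurs on two vertices, or the two marks occur exactly once each, on active vertices $a$ and $b$ respectively, and $R(a,b)\in T_{\mathcal M}(D(G))$. Let $\mathcal K_R$ be the class of finite graphs that are not accepted.

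This class is closed under subgraphs. Indeed, suppose that a subgraph of $G$ is accepted. Either $G$ repeats a mark, or it has the same marked vertices as the subgraph, and then monotonicity applies.

It is also closed under $\equiv_L$. Let $G\equiv_L H$. Each mark occurs equally often in both graphs, and equally often on active vertices. So we may assume that each mark occurs once, on an active vertex. We show by induction on $\ell\le L$ that active vertices with the same $\chi_\ell$, in either graph, receive the same vector $\mathbf h_\ell$.

This is clear for $\ell=0$. For $\ell\geq1$, the value $\chi_\ell(v)$ determines $\mathbf h_{\ell-1}(v)$ and the contribution of the neighbours of $v$ to the multiset in Definition 1. The multiset of vectors $\mathbf h_{\ell-1}$ over all active vertices is the same in both graphs. Subtracting the vectors of $v$ and its neighbours gives the contribution of the non-neighbours. This completes the induction, so the marked vertices receive the same score in $G$ and $H$.

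Let $n$ be at least the bound of Theorem 10 for every $\mathcal K_R$. Suppose that $\alpha=R(a,b)\in T_{\mathcal M}(D)$. The graph of $D$ with $a$ and $b$ marked is accepted, so it has an accepted subgraph $B$ with at most $n$ vertices. As $B$ repeats no mark, $\alpha\in T_{\mathcal M}(D(B))$. Since $D(B)\subseteq D$, the rule $r_{D(B),\alpha}$ of $\mathcal P_n(\mathcal M)$ derives $\alpha$ from $D$. ∎

### A.7 Theorem 13

We use Tarski's (1951) theorem: the first-order theory of $(\mathbb R,+,\times,<)$ is decidable, and every definable subset of $\mathbb R$ is a finite union of points and intervals. In particular, $T_{\mathcal M}(D)$ is computable, and so is each $\mathcal P_n(\mathcal M)$. By Theorem 10 and Appendix A.6, it remains to decide expansion tests for $\mathcal K_R$.

Fix $F$ and $W$, and let $n\ge2$. Partition the vertices of $F\oplus W^n$ into one part for each vertex of $F$ and one part for the copies of each non-pin of $W$. The size of each part is a computable polynomial in $n$. So is the number of other vertices of a given part to which a vertex of a given part is related by a given type, including the empty type.

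Whether a part is active, and whether a mark is absent, unique or repeated, do not depend on $n$. If these data already determine acceptance, we are done. Otherwise, the vectors $\mathbf h_\ell$ are constant on each active part. Every aggregate is then taken over a fixed finite list of values whose multiplicities are polynomials in $n$.

Sums and means of such lists are first-order definable from the values and multiplicities. So are max-$k$-sums, by distinguishing cases on the order of the values and on the multiplicities capped at $k$. Composing these definitions through the layers and the scoring function gives a computable formula $\xi(x)$ such that, for every integer $n\ge2$,

$$\xi(n)\iff F\oplus W^n\in\mathcal K_R.$$

Since $\mathcal K_R$ is closed under subgraphs, the test is positive exactly when $\xi(n)$ holds for all sufficiently large integers. The truth value of $\xi$ is eventually constant on $\mathbb R$, so this is equivalent to the decidable sentence $\exists y\,\forall x\,(x>y\to\xi(x))$. ∎

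### A.8 Propositions 15–17

In each example, the transformation predicts $R(a,b)$ for all $a,b\in\mathrm{con}(D)$ if a stated condition holds, and predicts nothing otherwise.

**Proposition 15.** The condition is that no single vertex meets all edges of the graph of $D$. It is monotone. It says that the sum of the degrees exceeds twice the maximum degree, so two semialgebraic layers compute it.

Let $D_1$ consist of $U(e)$ and two disjoint symmetric $R$-edges on four other constants. Let $D_2$ consist of $U(e)$ and a symmetric $R$-star with three leaves, again on four other constants. Then $R(e,e)$ is predicted on $D_1$ and not on $D_2$.

Evaluate $R(e,e)$ with a sign-restricted predictor. In $D_1$, the four vertices other than $e$ share one vector at each layer. By induction on layers, each star vertex of $D_2$ has a vector at least as large in every coordinate, and the vector of $e$ in $D_2$ is at least as large as in $D_1$. The induction uses that all vectors are non-negative, that each star vertex has a successor and a predecessor, and that both datasets have five constants. So a sign-restricted predictor that predicts $R(e,e)$ on $D_1$ also predicts it on $D_2$. ∎

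**Proposition 16.** Use unary predicates $A,Z$ and binary predicates $S,E$, and write $\mathrm{In}(y)=\{x\mid E(x,y)\}$. A *ladder* is a sequence of distinct constants $v_0,\dots,v_k$ with $A(v_0)$, with $S(v_{i-1},v_i)$ for all $i\geq1$, and with $E(v_i,v_j)$ for all $i<j$. It is *exact* if $\mathrm{In}(v_j)=\{v_0,\dots,v_{j-1}\}$ for every $j$. The condition is that some ladder is inexact or ends in a constant satisfying $Z$. Both alternatives survive the addition of facts.

Define

$$\mathrm{ok}(y):=\big(A(y)\land\mathrm{In}(y)=\emptyset\big)\lor\exists z\,\big(S(z,y)\land\neg E(z,z)\land\mathrm{In}(y)=\mathrm{In}(z)\cup\{z\}\big),$$

$$\mathrm{end}(y):=\mathrm{ok}(y)\land\forall z\,\big(E(z,y)\to\mathrm{ok}(z)\big).$$

By induction on $|\mathrm{In}(y)|$, the formula $\mathrm{end}(y)$ holds exactly when $y$ ends an exact ladder. Distinctness is automatic, because the in-degrees increase. By considering the shortest inexact prefix of a ladder, we see that the condition is equivalent to

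$$\exists y\,\Big[\big(\mathrm{end}(y)\land Z(y)\big)\lor\big(A(y)\land\mathrm{In}(y)\neq\emptyset\big)\lor\exists z\,\big(\mathrm{end}(z)\land S(z,y)\land\mathrm{In}(y)\supsetneq\mathrm{In}(z)\cup\{z\}\big)\Big].$$

Each comparison of sets needs one further variable, so three variables suffice.

Let $D_k$ contain exactly the facts of a ladder $v_0,\dots,v_k$ and the fact $Z(v_k)$. It satisfies the condition, and no proper subset does. A program that derives a fact from $D_k$ also derives it from a subset whose size is bounded independently of $k$. Hence no program is equivalent to the transformation. ∎

**Proposition 17.** Call $D$ *ordered* if $E$ is a strict linear order on $\mathrm{con}(D)$, the relation $S$ is contained in its successor relation, $A$ holds at most at its minimum, and $Z$ holds at most at its maximum. Call $D$ *full* if it is ordered and all these permitted $S$-, $A$- and $Z$-facts are present. The condition is that $D$ is full or is not ordered.

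If an extension of $D$ is ordered, then so is $D$. A non-empty full dataset has no proper ordered extension, because its $S$-chain from minimum to maximum leaves no room for another constant. So predictions are preserved under extensions.

A semialgebraic predictor can test the condition. In the first layer, each vertex computes its in-degree in $E$, and checks that it has no $E$- or $S$-loop and shares exactly one $E$-fact with each other vertex. A tournament is transitive exactly when its in-degrees are distinct, and the in-degrees are then the positions in the order. The second layer compares positions to check distinctness and the requirements on $S$, $A$ and $Z$. The third layer collects the results.

Suppose that a finite set of rules, possibly with negated body atoms, were equivalent to this predictor. Take a full dataset with more than two constants and more constants than any rule has variables. Some rule fires on it. The same rule fires on the restriction to a proper subset of the constants that contains those used and has at least two elements. This restriction is ordered but not full, a contradiction. ∎
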